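\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\def\P{\mathbb P}
\def\E{\mathbb E}
\def\Unif{\operatorname{Unif}}
\def\B{\operatorname{B}}
\def\cP{\mathcal P}
\def\eps{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Tracy--Widom fluctuations for the longest increasing subsequence of diagonal butterfly permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian elimination with partial pivoting (GEPP) on a diagonal butterfly matrix of order $N=2^n$ returns one of the $N^{N/2}$ permutations realized by a butterfly switching network. We prove the Baik--Deift--Johansson theorem for the uniform law on this set, which is the law GEPP induces when the angles are iid uniform on $\{\pi/6,\pi/3\}$. The length of the longest increasing subsequence (LIS) is within Wasserstein distance $N^{1/8+o(1)}$ of that of a uniform element of $S_N$. It therefore has Tracy--Widom fluctuations of order $N^{1/6}$. The associated passage times converge to the directed landscape in finite-dimensional distributions.

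For angles uniform on the circle, in both the simple and nonsimple diagonal ensembles, we prove the first-order law $2\sqrt N+O(N^{15/32+o(1)})$, whose leading term Peca-Medlin and Zhong observed numerically. We do not determine the fluctuations in these two ensembles. The same first-order law holds for a uniform element of the $2$-Sylow subgroup of $S_N$ obtained from the scalar butterfly group by reversing binary digits, although the scalar butterfly group itself has expected LIS at least $N^{0.58}$.
\end{abstract}

\tableofcontents

\section{Introduction}

Partial pivoting attaches a permutation to every nonsingular matrix. If GEPP factors $A$ as $PA=LU$, let $\sigma(A)$ send each row to the step at which it serves as pivot. Peca-Medlin and Zhong \cite{PZ}, following \cite{P24}, studied $\sigma(A)$ for the random butterfly matrices of Parker \cite{Pa95}, with an emphasis on the length $L(\sigma)$ of its longest increasing subsequence (LIS). They treated \emph{scalar} butterfly matrices, in which each recursive step uses a single angle. There $\sigma(A)$ is uniform on a $2$-Sylow subgroup $B_N\subset S_N$, or on an abelian subgroup in the simple case, and $\E L(\sigma)\ge N^{\log_2(3/2)}$.

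In a \emph{diagonal} butterfly matrix each recursive step uses a whole vector of angles, and the picture changes. The experiments of \cite[Section 3.2.2]{PZ} give an LIS close to $2\sqrt N$, as for a uniform permutation. That paper leaves the diagonal butterfly permutations for future work. It also asks how the LIS behaves on other conjugates of $B_N$. The scalar theory is developed further in \cite{GPZ,PZ2}, and \cite{GPZ} also discusses the diagonal case. To our knowledge, even the order of the LIS in the diagonal case has not been determined.

We show that the agreement with uniform permutations is real. For uniformly chosen diagonal butterfly permutations, it extends to the law of the fluctuations.

\subsection{Overview of results}

Section \ref{sec:gepp} identifies the set $B_N^{(D)}$ of diagonal butterfly permutations with the set of permutations realized by a butterfly network (Proposition \ref{p:gepp}). Its uniform law is one round of the Thorp shuffle \cite{Morris}. It is also the law of $\sigma(A)$ when the angles of $A$ are iid uniform on $\{\pi/6,\pi/3\}$ (Proposition \ref{p:laws}).

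Section \ref{sec:lln} gives the first-order law. For every random element of $B_N^{(D)}$ whose law is invariant under a certain Sylow subgroup $G_N$, we show that
\[
L(\sigma)=2\sqrt N+O(N^{15/32+o(1)})
\]
with overwhelming probability (Theorem \ref{t:lln}). This covers the two uniform-angle diagonal ensembles simulated in \cite{PZ}. It also covers $\Unif(G_N)$, where $G_N$ is conjugate to $B_N$.

Section \ref{sec:tw} contains the main result (Theorem \ref{t:main} and Corollary \ref{c:tw}). For $\sigma\sim\Unif(B_N^{(D)})$,
\[
\frac{L(\sigma)-2\sqrt N}{N^{1/6}}\ \Longrightarrow\ \mathrm{TW}_2 ,
\]
and the passage times converge to the directed landscape in finite-dimensional distributions. The fluctuations for angles uniform on the circle, and for $\Unif(G_N)$, remain open.

The proof interpolates between the diagram of $\sigma$ and a Poisson process. The derivative along the interpolation is the integral of a centered conditional intensity over the \emph{pivotal set}, the set of places where a new point would lengthen the LIS. Square-root fluctuations of the intensity give a bound of roughly $N^{1/4}$, which exceeds the Tracy--Widom scale. To do better, we cut the plane into boxes of side $N^{3/4}$. The part of the intensity predicted by the points of a box is small. The remainder is conditionally centered, and it cancels along the pivotal set. The reason is that, once the points of a box are known, the pivotal set inside it has few possible shapes. Both parts contribute $N^{1/8+o(1)}$.

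\subsection{Notation and preliminaries}

Throughout, $N=2^n$, and rows and columns are numbered $0,\dots,N-1$. We write $r=r_1\cdots r_n$ in binary, with $r_1$ most significant, and identify the suffix $r_{>j}$ with $r \bmod 2^{n-j}$. A dyadic interval has length a power of $2$ and starts at a multiple of its length.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-M})$ for every fixed $M$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le N^\kappa Y$ w.o.p.\ for every fixed $\kappa>0$. All such bounds are uniform in their parameters, so polynomially many of them hold simultaneously. If $\|X\|_p\le C_pY$ for all $p$ and $Y$ is deterministic, then $X\prec Y$.

Let $\pi_q\sim\Unif(S_q)$. Baik, Deift and Johansson \cite{BDJ} proved that $(L(\pi_q)-2\sqrt q)/q^{1/6}$ converges, with all moments, to the Tracy--Widom law $\mathrm{TW}_2$. Together with Talagrand's concentration inequality for the LIS \cite[Section 7.1]{Tal}, this gives
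\begin{equation}\label{e:unif}
L(\pi_q)=2\sqrt q+O_\prec(1+q^{1/4}),\qquad q\le N.
\end{equation}
We also use the following consequence of \cite[Theorem 6.7]{BLM}. Let $Y$ be a function of independent variables, and let $\Delta_i$ be the largest change in $Y$ obtainable by altering the $i$th variable from its current value. If $\sum_i\Delta_i^2\le v$ always, then
\begin{equation}\label{e:blm}
\P(|Y-\E Y|>y\sqrt v)\le 2e^{-y^2/2}.
\end{equation}
For the Mecke equation and the derivative formula for Poisson processes, see \cite[Chapters 4 and 19]{LP}.

\section{Diagonal butterfly permutations using GEPP}\label{sec:gepp}

\subsection{Diagonal butterfly matrices and the butterfly network}

The diagonal butterfly matrix of order $1$ is $(1)$. One of order $N$ has the form
\begin{equation}\label{e:def}
A=\begin{bmatrix}CA_0&SA_1\\-SA_0&CA_1\end{bmatrix},\qquad C=\operatorname{diag}(\cos\theta_s),\quad S=\operatorname{diag}(\sin\theta_s),
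\end{equation}
where $s\in\{0,1\}^{n-1}$ and $A_0,A_1$ are diagonal butterfly matrices of order $N/2$. Unfolding the recursion gives angles $\theta_{u,s}$, indexed by binary words with $|u|+|s|=n-1$. The word $u$ records the choices between $A_0$ and $A_1$. The matrix is \emph{simple} if $\theta_{u,s}$ does not depend on $u$.

As in \cite{PZ}, $\B(N,\Sigma_D)$ and $\B_s(N,\Sigma_D)$ denote the nonsimple and simple ensembles whose free angles are iid uniform on $[0,2\pi)$. The set of all permutations $\sigma(A)$, for $A$ as in \eqref{e:def}, is $B_N^{(D)}$.

The \emph{butterfly network} has a wire $(u;s)$ at level $j\in\{0,\dots,n\}$ for all words with $|u|=j$ and $|s|=n-j$. It has a switch $(u;s)$ at level $j\ge1$ for all words with $|u|=j-1$ and $|s|=n-j$. A switch with setting $\omega\in\{0,1\}$ connects the wire $(u;as)$ to the wire $(ua';s)$, where $a'=a+\omega \bmod 2$. Row $r$ enters on $(\emptyset;r)$ and leaves on $(\sigma(r);\emptyset)$, and this defines a \emph{network permutation} $\sigma$.

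A \emph{site} is a pair $z=(r,k)$ of a row and a column, and $z\in\sigma$ means $\sigma(r)=k$. The \emph{route} of $z$ consists of the switches $(k_{<j};r_{>j})$ for $1\le j\le n$. We have $z\in\sigma$ exactly when the $j$th of these has setting $r_j+k_j \bmod 2$ for every $j$. Hence $\sigma$ determines all $nN/2$ settings.

Two routes that share switches at two levels share a wire in between. Consequently,
\begin{equation}\label{e:one}
\text{distinct sites of one network permutation share at most one switch.}
\end{equation}
A permutation is a network permutation if and only if $r\mapsto(\sigma(r)_{\le j};r_{>j})$ is a bijection for every $j$. Indeed, two consecutive such bijections differ by a layer of switches. Equivalently,
\begin{equation}\label{e:res}
\sigma^{-1}(I)\text{ is a complete residue system modulo $|I|$ for every dyadic interval $I$.}
\end{equation}

\subsection{The GEPP permutation}

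Give every wire of level $0$ the weight $1$. Suppose the inputs $(u;0s)$ and $(u;1s)$ of a switch have weights $\mu$ and $\mu'$, and write $\theta=\theta_{u,s}$. Give the outputs the weights
\[
\mu(u0;s)=\max(\mu|\cos\theta|,\mu'|\sin\theta|),\qquad \mu(u1;s)=\mu\mu'/\mu(u0;s).
\]
Set the switch to $0$ if $\mu|\cos\theta|>\mu'|\sin\theta|$, and to $1$ if the reverse strict inequality holds.

The next statement is a weighted version of the scalar factorization in \cite[Proposition 1]{PZ}; see also \cite[Section 3]{GPZ}.

\begin{proposition}\label{p:gepp}
For any tie-breaking rule, $\sigma(A)$ is the network permutation with these settings, for some choice of settings at the tied switches.
\end{proposition}

\begin{proof}
We prove this by induction for $\operatorname{diag}(d)A$, where $d$ has nonzero entries and the input weights are $|d_r|$.

On the first $N/2$ columns, rows $0s$ and $1s$ are the multiples $d_{0s}\cos\theta_s$ and $-d_{1s}\sin\theta_s$ of row $s$ of $A_0$. Elimination preserves this proportionality. So the first of the two rows to become a pivot has a multiplier of maximal modulus $\mu(0;s)$, and its partner then vanishes on these columns. Up to signs, the first $N/2$ steps are therefore a run of GEPP on $\operatorname{diag}(\mu(0;s))A_0$.

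Subtract from the partner the multiple of the pivot row that clears the first $N/2$ columns. The $2\times2$ matrix of multipliers has determinant $d_{0s}d_{1s}$. So what remains on the last $N/2$ columns is $\pm\mu(1;s)$ times row $s$ of $A_1$. The Schur complement is thus $\operatorname{diag}(\mu(1;s))A_1$, up to signs and the order of the rows. Apply the induction hypothesis to both halves.
\end{proof}

\subsection{The induced laws}

Let $G_N$ be the group of network permutations whose settings do not depend on $u$. These are exactly the permutations that preserve congruence modulo every power of $2$ up to $N$. Reversing the order of the binary digits conjugates $G_N$ to $B_N$ (cf.\ \cite{PZ2}), so $G_N$ is a $2$-Sylow subgroup of $S_N$.

A uniform $g\in G_N$ is the nested scrambling of Owen \cite{Owen}, performed from the least significant digit. It has the following property for each power of two $d\le N$:
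\begin{equation}\label{e:scr}
\begin{gathered}
\text{given the map $g \bmod d$, the values $\lfloor g(r)/d\rfloor$ are iid uniform}\\
\text{as $r$ ranges over any set of rows that are distinct modulo $d$.}
\end{gathered}
\end{equation}
Call a random network permutation $\sigma$ \emph{scrambled} if $\sigma\circ g\sim\sigma$ for every $g\in G_N$.

\begin{proposition}\label{p:laws}
\begin{enumerate}
\item[(a)] $B_N^{(D)}$ is the set of all network permutations, so $|B_N^{(D)}|=N^{N/2}$.
\item[(b)] If the free angles are iid uniform on $\{\pi/6,\pi/3\}$, then $\sigma(A)\sim\Unif(B_N^{(D)})$ in the nonsimple case and $\sigma(A)\sim\Unif(G_N)$ in the simple case.
\item[(c)] These two laws are scrambled. So is $\sigma(A)$ for $A\sim\B(N,\Sigma_D)$ and for $A\sim\B_s(N,\Sigma_D)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For angles in $\{\pi/6,\pi/3\}$ we always have $\max(|\cos\theta|,|\sin\theta|)=\sqrt3/2$. By induction, $\mu(u;s)$ depends only on $u$. A switch is then set to $1$ exactly when its angle is $\pi/3$. This gives (a) and (b). By \eqref{e:res}, $B_N^{(D)}\circ g=B_N^{(D)}$ for $g\in G_N$, so both laws in (b) are scrambled.

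For uniform angles there are almost surely no ties, because each angle is independent of the weights entering its switch. The group $G_N$ is generated by the maps $g$ that flip digit $j$ of the rows with a given suffix $r_{>j}=s$.

For such a $g$, exchange $\theta_{u,v0s}$ with $\theta_{u,v1s}$ at all levels below $j$. At level $j$, replace $\theta_{u,s}$ by $\pi/2-\theta_{u,s}$ for all $u$. Both ensembles are invariant under this operation. It exchanges the two inputs of each level-$j$ switch $(u;s)$, flips the setting of that switch, and leaves its output weights unchanged. Hence it turns $\sigma$ into $\sigma\circ g$.
\end{proof}

\section{Longest increasing subsequence}

The Tracy--Widom law for the LIS is due to \cite{BDJ} in the uniform case. Dauvergne and Vir\'ag \cite{DV} identified the full scaling limit, the directed landscape. First-order laws are known for many other models, including locally uniform permutations \cite{DZ}, certain wreath products \cite{CD} and Luce permutations \cite{BD}. See \cite{Dubach} for monotone subsequences of conjugation-invariant permutations.

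Kammoun \cite{Kammoun} extended the Tracy--Widom law to conjugation-invariant permutations with sufficiently few cycles. His proof couples them to a nearly uniform permutation by changing few entries. No such coupling exists here. At most $N^{N/2}2^NN^{cN}$ permutations differ from some element of $B_N^{(D)}$ in at most $cN$ places, and this is $o(N!)$ for $c<1/2$.

We work with point configurations in $[0,N]^2$. Let $\Pi^\sigma$ have one independent uniform point in the cell $z+[0,1]^2$ for each $z\in\sigma$. Let $\Xi$ be a Poisson process of intensity $1/N$. A \emph{chain} is a sequence of points increasing in both coordinates, and $L(\Pi;R)$ is the largest size of a chain of $\Pi$ in $R$. Thus $L(\sigma)=L(\Pi^\sigma;[0,N]^2)$.

All rectangles are axis-parallel. An \emph{integer} rectangle has integer corners. It is \emph{central} if its lower left and upper right corners satisfy $|x_1-x_2|\le N^{9/10}$.

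\subsection{Scrambled permutations}\label{sec:lln}

We use the block method of Deuschel and Zeitouni \cite{DZ}. Let $H$ be the power of two in $[N^{9/16},2N^{9/16})$.

\begin{lemma}\label{l:local}
Let $\Pi$ be $\Xi$, or $\Pi^\sigma$ with $\sigma$ scrambled. If $R$ is an integer rectangle inside a dyadic square of side $H$, then
\[
L(\Pi;R)=2\sqrt{|R|/N}+O_\prec(N^{1/32}).
\]
\end{lemma}

\begin{proof}
A binomial or Poisson variable of mean $a$ has square root $\sqrt a+O_\prec(1)$. So for $\Xi$ the claim follows from \eqref{e:unif}.

For $\Pi^\sigma$, we may assume that column $k$ is matched to row $g(\rho(k))$, where $\rho^{-1}\in B_N^{(D)}$ is fixed and $g\sim\Unif(G_N)$. Let the square have row interval $J$ and column interval $I$. Let $X\subset I$ be the set of columns matched into $J$. By \eqref{e:res} and \eqref{e:scr}, $X$ contains each column independently with probability $H/N$, and $X$ is independent of $g\bmod H$. W.o.p., $q=|X|\le8N^{1/8}$.

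Let $\delta$ be the power of two in $[\sqrt H,2\sqrt H)$, and cut $J$ into \emph{slabs} of length $\delta$. List $X$ in random order. Call $k$ \emph{repeated} if $\rho(k)$ is congruent modulo $\delta$ to an earlier value. By \eqref{e:scr}, given the list, the slabs of the unrepeated columns are iid uniform.

Give each unrepeated column a new row coordinate, uniform in its slab. Give each repeated column a new row coordinate, uniform in $J$. Given the list, the new coordinates are iid uniform in $J$. Call a column \emph{crowded} if its new slab equals an earlier one.

Each residue modulo $\delta$ accounts for $H/\delta$ columns of $I$. So, given $q$, the numbers of repeated and crowded columns are dominated by $\operatorname{Bin}(q,2q/\delta)$ and $\operatorname{Bin}(q,q\delta/H)$. Both means are $O(N^{1/4-9/32})$, so both numbers are $\prec1$.

The remaining points lie in distinct slabs. They have the same relative order before and after the change, and at most two of them enter or leave $R$. Hence $L(\Pi^\sigma;R)$ changes by $O_\prec(1)$. In the new configuration, $R$ contains a binomial number of points with mean $|R|/N$, in uniformly random relative order. Now apply \eqref{e:unif}.
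\end{proof}

\begin{proposition}\label{p:global}
Let $\sigma$ be scrambled, and let $\Pi$ agree with $\Pi^\sigma$ or with $\Xi$ on each dyadic square of side $H$. Then, simultaneously for all $a\times b$ rectangles $R$,
\begin{align*}
L(\Pi;R)&\le2\sqrt{ab/N}+O_\prec(N^{15/32}),\\
L(\Pi;R)&\ge(a+b)/\sqrt N-O_\prec(N^{15/32})\qquad\text{if $R$ is central.}
\end{align*}
\end{proposition}

\begin{proof}
A chain in $R$ meets at most $2N/H$ of the squares. Its pieces span rectangles $a_i\times b_i$ with $\sum a_i\le a$ and $\sum b_i\le b$. Enlarging one of these to integer corners changes $\sqrt{a_ib_i/N}$ by $O(1)$. Lemma \ref{l:local} and Cauchy--Schwarz give the first bound, since $7/16+1/32=15/32$.

A central rectangle contains at least $((a+b)/2-N^{9/10})/H-2$ of the squares on the main diagonal. Concatenating their longest chains gives the second bound.
\end{proof}

Taking $R=[0,N]^2$ and using Proposition \ref{p:laws}, we obtain the first-order law.

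\begin{theorem}\label{t:lln}
If $\sigma$ is scrambled, then
\[
L(\sigma)=2\sqrt N+O_\prec(N^{15/32}),\qquad \E L(\sigma)=2\sqrt N+O(N^{15/32+o(1)}).
\]
In particular, this holds for $\sigma(A)$ with $A\sim\B(N,\Sigma_D)$ or $A\sim\B_s(N,\Sigma_D)$, and for $\sigma\sim\Unif(G_N)$.
\end{theorem}

\begin{remark}
Uniform elements of $G_N$ and of $B_N$ have the same law of cycle type. Yet $\E L\sim2\sqrt N$ on $G_N$, while $\E L\ge N^{\log_2(3/2)}$ on $B_N$ by \cite{PZ}. So the LIS exponent does depend on the choice of Sylow subgroup.
\end{remark}

\subsection{Uniform diagonal butterfly permutations}\label{sec:tw}

From now on $\sigma\sim\Unif(B_N^{(D)})$, so the settings are independent fair bits.

\begin{theorem}\label{t:main}
Fix $m\ge1$ and $\kappa>0$. For all sufficiently large $N=2^n$, all central rectangles $R_1,\dots,R_m$, and all $\psi:\mathbb R^m\to\mathbb R$ that are $1$-Lipschitz in each coordinate,
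\[
\Big|\E\psi\big((L(\Pi^\sigma;R_i))_{i\le m}\big)-\E\psi\big((L(\Xi;R_i))_{i\le m}\big)\Big|\le N^{1/8+\kappa}.
\]
\end{theorem}

\begin{corollary}\label{c:tw}
Let $\sigma\sim\Unif(B_N^{(D)})$.
\begin{enumerate}
\item[(a)] The Wasserstein-$1$ distance between $L(\sigma)$ and $L(\pi_N)$ is at most $N^{1/8+o(1)}$. Hence $(L(\sigma)-2\sqrt N)/N^{1/6}$ converges in distribution to $\mathrm{TW}_2$, and
\[
\E L(\sigma)=2\sqrt N+(\E\,\mathrm{TW}_2+o(1))N^{1/6}.
\]
The same holds for the longest decreasing subsequence.
\item[(b)] For $0<s<s'<1$ and $x,x'\in\mathbb R$, let $R$ have corners $(\lfloor sN+2xN^{5/6}\rfloor,\lfloor sN\rfloor)$ and $(\lfloor s'N+2x'N^{5/6}\rfloor,\lfloor s'N\rfloor)$. Then
\[
N^{-1/6}\big(L(\Pi^\sigma;R)-2(s'-s)\sqrt N-2(x'-x)N^{1/3}\big)
\]
converges in finite-dimensional distributions to the directed landscape $\mathcal L(x,s;x',s')$.
\end{enumerate}
\end{corollary}

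\begin{proof}
Put $\ell_q=\E L(\pi_q)$. Deleting a random point shows that $\ell_q/q$ is nonincreasing, so $|\ell_q-\ell_N|\le|q-N|\ell_N/N$. Couple $\Xi$ and $\pi_N$ through one sequence of iid uniform points. Then
\[
\E|L(\Xi;[0,N]^2)-L(\pi_N)|\le\ell_N/\sqrt N=O(1).
\]
Since $1/8<1/6$, part (a) follows from Theorem \ref{t:main} and \cite{BDJ}. For decreasing subsequences, note that $r\mapsto N-1-r$ lies in $G_N$.

Part (b) with $\Xi$ in place of $\Pi^\sigma$ is the convergence of planar Poisson last passage percolation proved in \cite{DV}. Theorem \ref{t:main} transfers it.
\end{proof}

The rest of the paper proves Theorem \ref{t:main}.

\subsubsection{An interpolation}

Fix $\eps\in(0,1/100)$, and set
\[
i_0=\lfloor\eps n\rfloor,\qquad K=2^{i_0},\qquad i_1=\lfloor n/4\rfloor,\qquad h=2^{n-i_1}.
\]
Thus $K\asymp N^\eps$ and $h\asymp N^{3/4}$. Cut $[0,N]^2$ into a $K\times K$ array of equal squares. The \emph{band} $V$ is the union of those whose two indices differ by at most one. A \emph{box} is a dyadic square of side $h$ contained in $V$. We identify sites with their cells.

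For $t\in[0,1]$, \emph{delete} each row independently with probability $t$. Let $\Pi_t$ consist of the points of $\Pi^\sigma\cap V$ in undeleted rows, together with an independent Poisson process of intensity $t/N$ on $V$ and $1/N$ off $V$. Then $\Pi_1\sim\Xi$.

\begin{lemma}\label{l:band}
For a central rectangle $R$, w.o.p.\ $L(\Pi_0;R)=L(\Pi^\sigma;R)$.
\end{lemma}

\begin{proof}
Proposition \ref{p:global} applies to both configurations. Let $R$ have sides $a,b$. Consider a chain through a point $x\notin V$, so that $|x_1-x_2|\ge N/K$. The rectangle from the lower corner of $R$ to $x$ has sides $a',b'$ with $|a'-b'|\ge N/(2K)$. Since
\[
2\sqrt{a'b'}\le a'+b'-(a'-b')^2/(4N),
\]
the chain has size at most $(a+b)/\sqrt N-\sqrt N/(16K^2)+O_\prec(N^{15/32})$. As $1/2-2\eps>15/32$, it is not a longest chain. So all longest chains lie in $V$, where the two configurations agree.
\end{proof}

Below, $t\in[1/N,1)$, and all estimates are uniform in $t$.

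For $U=V$ or $U$ a box, let $\xi_U$ be the set of sites of $\sigma$ that lie in $U$ and in undeleted rows. For $z=(r,k)\in U$, define
\[
\lambda_U(z)=\frac Nt\,\P(z\in\sigma,\ r\text{ is deleted}\mid\xi_U),
\]
and regard it as constant on the cell of $z$. For a box $Q$ and $z\in Q$, we have $\lambda_Q(z)=\E[\lambda_V(z)\mid\xi_Q]$.

The configuration $\Pi_t$ is built from $\xi_V$ and independent randomness. So for $f\ge0$,
\[
\E\sum_{x\in\Pi^\sigma\cap V\text{ deleted}}f(x,\Pi_t)=\frac tN\,\E\int_V\lambda_V(x)f(x,\Pi_t)\,dx.
\]
Restoring one deleted row multiplies probabilities by $(1-t)/t$. Combining this with the Mecke equation gives
\begin{equation}\label{e:gnz}
\E\sum_{x\in\Pi_t}f(x,\Pi_t\setminus\{x\})=\frac1N\,\E\int\Lambda(x)f(x,\Pi_t)\,dx,
\end{equation}
where $\Lambda=t+(1-t)\lambda_V$ on $V$ and $\Lambda=1$ off $V$.

Let $F(\Pi)=\psi((L(\Pi;R_i))_{i\le m})$ and $\nabla_xF(\Pi)=F(\Pi\cup\{x\})-F(\Pi)$. Differentiating the Poisson intensity and the deletion probabilities gives
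\begin{equation}\label{e:deriv}
\frac d{dt}\E F(\Pi_t)=\frac1N\,\E\int_V(1-\lambda_V(x))\,\nabla_xF(\Pi_t)\,dx.
\end{equation}

Comparison with a Poisson process through a conditional intensity is the idea behind Stein's method for point processes \cite{BB,SS,DeV}. The $L^1$ bound on $1-\lambda_V$ used there is too weak here. We need cancellation in \eqref{e:deriv}.

\subsubsection{Conditional intensities}

By \eqref{e:one}, any $J$ distinct sites all lie in $\sigma$ with probability at most $2^{J^2}N^{-J}$. Hence the $J$-point correlation function of $\Pi_t$ is at most $C_JN^{-J}$. In particular, for each fixed set $S$,
\begin{equation}\label{e:count}
|\Pi_t\cap S|\prec1+|S|/N.
\end{equation}

Put $d=2^{n-j}$. The sites routed through a given level-$j$ switch have $k$ in a dyadic interval of length $2d$ and $r$ in one residue class modulo $d$. At most two of them have any given value of $r-k$. So at most $\eta_UN$ sites of $U$ share a switch with a given site $z$, where
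\[
\eta_V=8n/K,\qquad \eta_Q=4nh/N\quad\text{for a box }Q.
\]
Let $\nu_U(z)$ be the number of these sites that belong to $\sigma$. Then
\begin{equation}\label{e:nu}
\P(\nu_U(z)\ge J)\le2^{J^2}\eta_U^J,\qquad\text{and so}\qquad 2^{\nu_U(z)}\prec1.
\end{equation}

For a residue $s$ modulo $2^{n-j}$, let $\zeta^j_s$ consist of the deletion indicators of the rows $r\equiv s$ and the settings of the switches $(u;s')$ of level at most $j$ with $s'\equiv s$. For fixed $j$, these families are independent. Also, $\zeta_s^j$ determines $\sigma(r)_{\le j}$ for all $r\equiv s$.

Put $i=i_0$ if $U=V$, and $i=i_1$ if $U$ is a box. For $i\le j\le n$, let
\[
\lambda_U^j(z)=\frac{2^j}t\,\P(\sigma(r)_{\le j}=k_{\le j},\ r\text{ is deleted}\mid\xi_U).
\]
This has mean $1$. It is the average of $\lambda_U(r,\cdot)$ over the dyadic interval of length $2^{n-j}$ containing $k$.

\begin{lemma}\label{l:product}
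We have
\[
\lambda_U^j(z)=\lambda_U^i(z)\prod_{l=i+1}^jc_l(z).
\]
Here $c_l(z)=1$ if no site of $\xi_U$ uses the level-$l$ switch on the route of $z$. Otherwise $c_l(z)$ is $2$ or $0$, according to whether that switch has the setting required by $z$.

Moreover, $\lambda_U^j(z)$ is a function of $\zeta^j_{r\bmod2^{n-j}}$, and $\lambda_U^j(z)\le2^{\nu_U(z)}\lambda_U^i(z)$.
\end{lemma}

\begin{proof}
Let $\xi_U^i$ record the rows of $\xi_U$ and the first $i$ digits of their columns. Since $U$ is a union of dyadic squares of side $2^{n-i}$, it is a function of the families $\zeta_s^i$.

The event $\{\xi_U=\xi\}$ is the intersection of two events. One prescribes $\xi_U^i$. The other prescribes the switches of level greater than $i$ on the routes of $\xi$. The event defining $\lambda_U^j$ splits in the same way, and the two groups of variables are independent. This gives the product formula.

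It also shows that $\lambda_U^i$ can be computed by conditioning on $\xi_U^i$ alone. That conditioning acts separately on the independent families $\zeta_s^i$, so $\lambda_U^i(z)$ depends only on the family containing $r$. For $l\le j$, the rows passing through the level-$l$ switch of $z$ are congruent to $r$ modulo $2^{n-j}$. This proves the claim about dependence.

If $\lambda_U^j(z)>0$, then some network permutation containing $\xi_U$ sends a row not in $\xi_U$ along the route of $z$ up to level $j$. By \eqref{e:one}, each site of $\xi_U$ then accounts for at most one factor $2$.
\end{proof}

Let $\delta_0$ be the power of two in $[n,2n)$. Call a rectangle \emph{fat} if its area is at least $N/\sqrt K$.

\begin{lemma}\label{l:intensity}
\begin{enumerate}
\item[(a)] $\lambda_V(z)\prec K/t$.
\item[(b)] The average of $\lambda_Q-1$ over a dyadic square of side $\delta\ge1$ in a box $Q$ is
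\[
O_\prec\big(\delta^{-1}+\sqrt{h/(N\delta)}\big).
\]
\item[(c)] W.o.p., $\int_R\Lambda\ge|R|/8$ for every fat rectangle $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use $\lambda_V^{i_0}\le K/t$, Lemma \ref{l:product} and \eqref{e:nu}.

(b) Each residue class modulo $h$ has exactly one row in the row range of $Q$. Hence
\[
\lambda_Q^{i_1}(z)=\frac{\mathbf 1(r\text{ is not a row of }\xi_Q)}{1-(1-t)h/N}.
\]
Take $j$ with $2^{n-j}=\delta$. The average in question is $\delta^{-1}\sum_rX_r$, where $X_r=\lambda_Q^j(r,k)-1$, the index $r$ runs over the rows of the square, and $k$ is any of its columns. The $X_r$ are centered, and they are independent by Lemma \ref{l:product}.

Write $\nu=\nu_Q(r,k)$. If $\nu=0$, then $|X_r|\le2h/N$. In all cases $|X_r|\le2\min(2^\nu,N)$. So \eqref{e:nu} gives $\E|X_r|^p\le C_p\eta_Q$ for every $p\ge2$. Rosenthal's inequality now yields $\|\sum_rX_r\|_p\le C_p(1+\sqrt{\delta\eta_Q})$.

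(c) Fix $z=(r,k)\in V$. Reset the switches on its route so that $z$ belongs to the resulting permutation $\sigma'$, and delete row $r$. This turns $\xi_V$ into a set $\xi'$. The law of $\xi'$ has density $\lambda_V(z)$ with respect to the law of $\xi_V$.

If $\xi'\ne\xi_V$, then some site $z'\in V$ sharing a switch with $z$ lies in $\sigma$ or in $\sigma'\setminus\{z\}$. For each $z'$, these events have probabilities $1/N$ and at most $2/N$, by \eqref{e:one}. Therefore
\[
\E(1-\lambda_V(z))_+\le\P(\xi'\ne\xi_V)\le3\eta_V.
\]
By convexity the same bound holds for $\lambda_V^j$, so $\P(\lambda_V^j(z)<1/2)\le6\eta_V$.

In a dyadic square of side $\delta_0$ in $V$, the row averages of $\lambda_V$ are independent. So the average over the square is below $1/4$ with probability at most $2^{\delta_0}(6\eta_V)^{\delta_0/2}$. W.o.p., then, $\Lambda$ has average at least $1/4$ on every such square.

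Each axis-parallel line meets $V$ in length at most $3N/K$. So the squares contained in $R$ cover $R\cap V$ up to area $12\delta_0N/K$. For large $N$ this is at most $|R|/2$. Since $\Lambda=1$ off $V$, the claim follows.
\end{proof}

\subsubsection{Geometry of longest chains}

The next lemma says that a large set is unlikely if points inserted into it can afterwards be recognized.

\begin{lemma}\label{l:insert}
Fix $\kappa>0$, and assign a set $S(\Pi)$ measurably to each configuration $\Pi$. Call $\Pi$ \emph{bad} if $S(\Pi)$ contains disjoint fat rectangles of total area at least $N^{1+\kappa}$.

Suppose that every configuration $\Pi$ has at most $C_j$ subsets $X$ of size $j$ with $X\subset S(\Pi\setminus X)$, where $C_j$ does not depend on $N$. Then w.o.p.\ $\Pi_t$ is not bad.
\end{lemma}

\begin{proof}
Let $Z_j\le C_j$ count those subsets $X$ of $\Pi_t$ for which, in addition, $\Pi_t\setminus X$ is bad. Then $Z_0$ is the indicator that $\Pi_t$ is bad. Let $\mathcal E$ be the event of Lemma \ref{l:intensity}(c).

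Apply \eqref{e:gnz} to a marked element of a subset of size $j+1$. This gives
\[
(j+1)\E Z_{j+1}=\E\sum_{X\text{ counted by }Z_j}\frac1N\int_{S(\Pi_t\setminus X)}\Lambda\ \ge\ \frac{N^\kappa}8\big(\E Z_j-C_j\P(\mathcal E^c)\big).
\]
Iterating, $\E Z_0=O_j(N^{-j\kappa}+\P(\mathcal E^c))$ for every $j$.
\end{proof}

Fix an integer rectangle $R$ with lower left corner $o$ and upper right corner $o'$. A \emph{geodesic} is a longest chain in $R$, with $o$ and $o'$ appended. A \emph{link} is a pair $p<q$ of consecutive elements of some geodesic. We identify a link with the open rectangle it spans.

The \emph{pivotal set} $\cP$ is the union of all links. Adding a point $x$ raises $L(\Pi;R)$ by one exactly when $x\in\cP$. For a link $e$, let $a_e$ and $b_e$ be its extents in the column and row directions.

\begin{lemma}\label{l:geometry}
The following hold for $\Pi_t$.
\begin{enumerate}
\item[(a)] The largest rectangle with no point in its interior has area $\prec N$.
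\item[(b)] W.o.p., every horizontal or vertical line meets at most $K$ links. In particular, $\sum_e(a_e+b_e)\le2KN$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For an integer rectangle $R'$ of area at least $N^{1+\kappa}$, put $S(\Pi)=R'$ if $R'$ is empty of points, and $S(\Pi)=\emptyset$ otherwise. Lemma \ref{l:insert} applies with $C_j=1$. Take a union bound over $R'$. Any rectangle of area at least $4N^{1+\kappa}$ contains such an $R'$.

(b) \emph{Step 1: few neighbors.} Call $p<q$ in $\Pi_t\cup\{o,o'\}$ \emph{neighbors} if they span an empty open rectangle. By (a), the neighbors of any point lie in $O(n)$ integer rectangles of area $\prec N$. By \eqref{e:count}, every point has $\prec1$ neighbors.

Each element of a geodesic has a \emph{rank}, its position, which is the same in every geodesic through it. If links $(p,q)$ and $(p',q')$ intersect, then $p<q'$ and $p'<q$. This forces $p$ and $p'$ to have equal rank, so $p$ and $q'$ are neighbors. Hence each link intersects $\prec1$ other links.

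\emph{Step 2: thin links do not come in long runs.} Given $p$, the points $q>p$ that span a non-fat rectangle with $p$ fill an area $O(nN/\sqrt K)$. So the expected number of chains of $J+1$ points of $\Pi_t$ with all $J$ consecutive rectangles non-fat is at most $C_JN(n/\sqrt K)^J$. Given $M$, fix $J$ so that this is $O(N^{-M})$.

\emph{Step 3: insertion.} Fix a line $\{x_1=c\}$ with $c$ an integer. Let $S(\Pi)$ be the set of $x\in\cP(\Pi)$ with $x_1<c$ such that some longest chain of $\Pi$ between $x$ and $o'$ has at most $J$ points left of the line. We claim that the hypothesis of Lemma \ref{l:insert} holds with $C_j=(J+1)^j$.

Given $\Pi$, choose a geodesic $\gamma$ with the fewest points left of the line. Let $X\subset\Pi$ be nonempty with $X\subset S(\Pi\setminus X)$. Then $L(\Pi;R)>L(\Pi\setminus X;R)$, so $\gamma$ meets $X$. Let $x$ be its last point in $X$.

The part of $\gamma$ after $x$ is a chain of $\Pi\setminus X$. We may replace it, without loss of length, by the chain that witnesses $x\in S(\Pi\setminus X)$. By the minimality of $\gamma$, the point $x$ is therefore among the last $J+1$ points of $\gamma$ left of the line. These $J+1$ candidates depend only on $\Pi$. Remove $x$ from $\Pi$ and from $X$, and repeat. This proves the claim.

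\emph{Step 4: conclusion.} Suppose more than $K/3$ links cross the line, and extend each to a geodesic. By Step 1, only $\prec1$ of them lie within $J+1$ steps of $o$. Outside the event of Step 2, each of the others has a fat link among the $J$ links preceding it. That fat link is contained in $S(\Pi_t)$.

By Step 1, each fat link arises from $\prec1$ crossing links and intersects $\prec1$ other links. So $S(\Pi_t)$ contains at least $K^{3/4}$ disjoint fat rectangles, of total area at least $NK^{1/4}$. By Lemma \ref{l:insert} with $\kappa=\eps/5$, the supposition has probability $O(N^{-M})$.

Finally, a link meeting a line strictly between $c$ and $c+1$ either crosses one of these two integer lines or has an endpoint in the closed strip between them. By \eqref{e:count} and Step 1, there are $\prec1$ links of the latter kind. The other coordinate is treated identically.
\end{proof}

For a set $\phi$ of sites and a switch $w$, let $\phi(w)$ be the number of sites of $\phi$ whose route contains $w$. Put
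\[
\|\phi\|^2=\sum_w\phi(w)^2.
\]
Let $\cP^\circ$ be the set of sites whose open cell is contained in a link.

\begin{lemma}\label{l:norm}
$\|\cP^\circ\|^2\prec K^3N^2$.
\end{lemma}

\begin{proof}
Work on the event of Lemma \ref{l:geometry}(b), and let $\alpha=\max_ea_eb_e\prec N$. It suffices to treat one level $j$. Put $d=2^{n-j}$. The switches of this level correspond to pairs $(I,s)$, where $I$ is a dyadic column interval of length $2d$ and $s$ is a row residue modulo $d$.

Let $a_{e,I}$ be the length of the part of $I$ covered by the column range of $e$. Let $n_e(s)$ be the number of rows congruent to $s$ whose unit interval lies in the row range of $e$. Then
\[
\cP^\circ(I,s)\le\sum_ea_{e,I}n_e(s),\qquad \sum_sn_e(s)\le b_e,\qquad n_e(s)\le b_e/d+1.
\]
We split the sum over $e$ into two parts and bound the sum of squares of each.

At most $2K$ links cross an endpoint line of $I$. By Cauchy--Schwarz, their contribution is at most
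\[
2K\sum_I\sum_ea_{e,I}^2\,b_e(b_e/d+1)\le2K\sum_ea_eb_e(2b_e+a_e)\le8K^2\alpha N.
\]

The other relevant links have column range inside $I$. Let $b_I$ be the sum of their row extents. Each of them belongs to a run of consecutive such links that starts at $o$ or at the end of a link crossing into $I$. So their closed row ranges cover at most $K+1$ intervals, of total length at most $b_I$. Each row is covered at most $K$ times. For these links, therefore,
\[
\sum_en_e(s)\le K(b_I/d+K+1),\qquad \sum_s\sum_ea_e^2n_e(s)\le\alpha\sum_ea_e\le2dK\alpha.
\]
By Cauchy--Schwarz, their contribution is at most
\[
\sum_I2K^2\alpha\big(b_I+(K+1)d\big)\le6K^3\alpha N.\qedhere
\]
\end{proof}

\subsubsection{Concentration given a box}

Set $T=K^2/t$ and $\tilde\lambda=\min(\lambda_V,T)$.

\begin{lemma}\label{l:conc}
Let $\phi$ be a fixed set of sites in a box $Q$, and let $Y=\sum_{z\in\phi}\tilde\lambda(z)$. Then
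\[
\P\big(|Y-\E[Y\mid\xi_Q]|>3nT\|\phi\|\,y\ \big|\ \xi_Q\big)\le2e^{-y^2/2}.
\]
\end{lemma}

\begin{proof}
Call a switch \emph{late} if its level exceeds $i_1$. Given $\xi_Q$, the $h$ families $\zeta_s=\zeta_s^{i_1}$ and the late switches are still independent. Indeed, the conditioning imposes one condition on each $\zeta_s$ and fixes some late switches.

Let $u$ be the common first $i_1$ digits of the columns of $Q$. The late switches determine $h$ paths to the output, starting from the wires $(u;s)$. We call these paths \emph{tracks}. Every late switch with prefix $u$ lies on two tracks. Whether track $s$ carries a site of $\xi_V$ is determined by $\zeta_s$, because $i_0\le i_1$.

For $z=(r,k)\in Q$, Lemma \ref{l:product} gives
\[
\lambda_V(z)=\lambda_V^{i_1}(z)\prod_{l>i_1}c_l(z),
\]
and the first factor depends only on $\zeta_{r\bmod h}$. We now see what changing a single variable can do.
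\begin{itemize}
\item Changing $\zeta_s$ alters $\lambda_V(z)$ only if the route of $z$ contains a switch of track $s$. This includes the case $r\equiv s$, where the route contains the first switch of that track.
\item Flipping a late switch $w$ with prefix $u$ exchanges the continuations of the two tracks through $w$. It alters $\lambda_V(z)$ only if the route of $z$ contains a switch of these two tracks.
\item The other late switches have no effect.
\end{itemize}

So each variable changes $Y$ by at most $T\sum_{w\in W}\phi(w)$, where $W$ is a set of at most $2n$ switches depending on that variable and on the current configuration. Each switch belongs to at most $2n+2$ of these sets. By Cauchy--Schwarz,
\[
\sum_i\Delta_i^2\le2n(2n+2)T^2\|\phi\|^2\le9n^2T^2\|\phi\|^2.
\]
Apply \eqref{e:blm}.
\end{proof}

\subsubsection{Proof of Theorem \ref{t:main}}

Let $\cP_i$ be the pivotal set of $\Pi_t$ for $R_i$. By inclusion--exclusion, $\nabla_xF$ is a linear combination of the indicators of the sets $\bigcap_{i\in\mathcal A}\cP_i$, over nonempty $\mathcal A\subset\{1,\dots,m\}$. The coefficients do not depend on $x$ and are bounded by $2^m$.

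Fix $\mathcal A$, and put $\cP=\bigcap_{i\in\mathcal A}\cP_i$ and $\phi=\bigcap_{i\in\mathcal A}\cP_i^\circ$. We will show that
\begin{equation}\label{e:goal}
\frac1N\int_{\cP\cap V}(\lambda_V-1)\ \prec\ \frac{K^5N^{1/8}}t.
\end{equation}

The area of $\cP\setminus\phi$ is at most twice the sum of $a_e+b_e$ over all links of the $m$ rectangles, which is $O(KN)$. By Lemma \ref{l:intensity}(a), this part contributes $\prec K^2/t$ to \eqref{e:goal}. Writing $\phi_Q=\phi\cap Q$, what remains is
\begin{equation}\label{e:split}
\frac1N\sum_Q\sum_{z\in\phi_Q}(\lambda_Q(z)-1)\ +\ \frac1N\sum_Q\sum_{z\in\phi_Q}(\lambda_V(z)-\lambda_Q(z)),
\end{equation}
where $Q$ runs over the boxes.

\medskip
\emph{The first sum.} Partition $\phi$ into maximal dyadic squares. They contain no point of $\Pi_t$. By Lemma \ref{l:geometry}(a), their sides satisfy $\delta\prec\sqrt N$. So each of them that lies in $V$ lies in one box.

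A point of a maximal square of side $\delta$ is within $2\delta$, in the maximum norm, of the boundary of some link containing it. Otherwise the parent square would lie in $\phi$. So the squares of side $\delta$ have total area $O(\delta KN)$. By Lemma \ref{l:intensity}(b), the first sum is
\[
\prec\sum_{\text{dyadic }\delta\prec\sqrt N}\delta K\Big(\delta^{-1}+\sqrt{h/(N\delta)}\Big)\ \prec\ KN^{1/8}.
\]

\emph{The second sum.} We first show that $\phi_Q$ has a short description. Fix $i\in\mathcal A$. By Lemma \ref{l:geometry}(b), at most $4K$ links of $R_i$ meet the interior of $Q$ without being contained in $Q$. Each contributes an integer rectangle to $\cP_i^\circ\cap Q$.

For each geodesic that visits the closed box $Q$, record its first and last elements there. Each recorded element is $o$, $o'$, or an endpoint of one of those $4K$ links. So $O(K^2)$ pairs are recorded. The links contained in $Q$ are exactly the links of the longest chains joining the recorded pairs. Those chains are determined by the pairs and by $\Pi_t\cap Q$.

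W.o.p.\ $|\Pi_t|\le N^2$. Hence, w.o.p., $\phi_Q$ belongs to a family $\mathcal F_Q$ of at most $\exp(C_mK^2n)$ sets, and this family is determined by $\Pi_t\cap Q$.

Now $\Pi_t\cap Q$ is built from $\xi_Q$ and from randomness independent of the settings and deletions. So Lemma \ref{l:conc} applies to each member of $\mathcal F_Q$, conditionally on $\Pi_t\cap Q$ and $\xi_Q$. Taking $y=Kn$ and a union bound, we get, w.o.p.,
\[
\Big|\sum_{z\in\phi_Q}\big(\tilde\lambda(z)-\E[\tilde\lambda(z)\mid\xi_Q]\big)\Big|\le3n^2KT\|\phi_Q\|.
\]
By Lemma \ref{l:intensity}(a), $\tilde\lambda=\lambda_V$ w.o.p. Since always $\lambda_V\le N/t\le N^2$, Markov's inequality gives $0\le\lambda_Q(z)-\E[\tilde\lambda(z)\mid\xi_Q]\le N^{-2}$ w.o.p. Thus
\begin{equation}\label{e:box}
\sum_{z\in\phi_Q}(\lambda_V(z)-\lambda_Q(z))\ \prec\ KT\|\phi_Q\|.
\end{equation}

Only $O(KN/h)$ boxes have $\phi_Q\ne\emptyset$. To see this, fix $i\in\mathcal A$ and consider the grid of mesh $h$. Following a geodesic backwards shows that every such box contains $o$ or meets a link that crosses a grid line. There are at most $2KN/h$ crossings in all. A link has area $\prec N$, so it cannot cross two grid lines in each direction. It therefore meets at most four boxes per crossing.

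The sets $\phi_Q$ are disjoint subsets of $\cP_i^\circ$. So Lemma \ref{l:norm} gives
\[
\sum_Q\|\phi_Q\|^2\le\|\cP_i^\circ\|^2\prec K^3N^2.
\]
By \eqref{e:box} and Cauchy--Schwarz, the second sum in \eqref{e:split} is
\[
\prec\frac{KT}N\sqrt{\frac{KN}h}\sqrt{K^3N^2}\ \le\ \frac{K^5N^{1/8}}t.
\]
This proves \eqref{e:goal}.

\medskip
\emph{Integration.} The left side of \eqref{e:goal} is always bounded by a fixed power of $N$, so the exceptional events are negligible in expectation. By \eqref{e:deriv}, for large $N$,
\[
\Big|\frac d{dt}\E F(\Pi_t)\Big|\le\frac{N^{1/8+6\eps}}t,\qquad \frac1N\le t<1.
\]
The configurations $\Pi_{1/N}$ and $\Pi_0$ can be coupled to differ in at most two points on average. Hence
\[
|\E F(\Pi_1)-\E F(\Pi_0)|\le N^{1/8+6\eps}\log N+2m.
\]
By Lemma \ref{l:band}, $\E F(\Pi_0)=\E F(\Pi^\sigma)+o(1)$. Since $\Pi_1\sim\Xi$ and $\eps$ is arbitrarily small, the theorem follows. \qed

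\begin{remark}
Lemmas \ref{l:product} and \ref{l:conc} use the independence of the settings. For angles uniform on the circle, the settings depend on shared random weights, and the argument does not apply. We expect Corollary \ref{c:tw} to hold for $\B(N,\Sigma_D)$ as well, but for that ensemble we have proved only Theorem \ref{t:lln}.
\end{remark}

\end{document}
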